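# Three Rounds of Memory Reveal a Random Game

Claude

*Autonomous unpublished manuscript*

## 1 MOTIVATION

People who try to anticipate a rival often rely on the last few things they have seen. Such a player is easy to manipulate, but a short memory might also seem to protect their private information. They can hold only coarse beliefs, so their choices should reveal only coarse facts about their payoffs.

Recent work by Sriraman and Agrawal [12] studies this opponent in symmetric zero-sum games whose payoffs we never observe, following Feldman et al. [6] and Blum and Dutz [4]. Their opponent best responds to our last $W$ actions. Their method is to (1) steer its belief to *boundary points* where two actions tie, and (2) solve the resulting linear system for the game. With $n$ actions, error $\delta$ and condition number $\kappa$, they use a window $W=\Theta(\kappa/\delta)$ and $\tilde O(n^3\kappa^2/\delta^2)$ rounds. In some games a window of order $1/\delta$ is unavoidable:

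**Example 1.1.** *Let the opponent's payoffs be:*

| | Rock | Paper | Scissors |
|---|---|---|---|
| Rock | $0$ | $-1-\lambda$ | $1$ |
| Paper | $1+\lambda$ | $0$ | $-1$ |
| Scissors | $-1$ | $1$ | $0$ |

*Over $W$ rounds, the total payoffs of two rows differ by an integer plus a multiple of $\lambda$ of size at most $\lambda W$. So every $\lambda\in(0,1/W)$ gives the same best responses.*

We ask **how short a memory can be and still reveal a typical large game**. For Gaussian payoffs we show:

1. A window of one or two rounds reveals asymptotically nothing about a given payoff, not even its sign, however long we play.
2. A window of three rounds reveals all payoffs simultaneously, up to a common scale, with error $n^{-1/2+o(1)}$.
3. For every fixed $W\ge3$, the optimal error is $n^{-\gamma+o(1)}$, where
$$\gamma=W-2-\frac1{W-1}.$$
It is achieved in $n^{2+o(1)}$ rounds, and this exponent is also optimal.

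Other work on learning from best responses lets the learner choose mixed strategies of unrestricted or growing precision [3, 7, 11]. Morris and Ui [9] and Alanqary et al. [2] characterize what the entire best-response correspondence identifies, and Ahmadi et al. [1] study how to earn payoff against count-based opponents. We know of no earlier result that recovers real payoffs with vanishing error from a window of constant length. The closest phenomenon is in ordinal embedding, where comparisons determine distances more accurately as the number of points grows. Our error lower bound uses an idea found in Ellenberg and Jain [5]: count the comparisons that one coordinate can affect.

## 2 PROBLEM SETUP

### 2.1 Common Framework

1. The actions are $[n]=\{1,\dots,n\}$. The matrix $M$ is skew-symmetric, with independent $N(0,1)$ entries above the diagonal. An *entry* is a pair $e=(i,a)$ with $i\ne a$.
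2. A *window* is a tuple $S\in[n]^W$. The *score* of row $i$ is $M_i(S)=\sum_{b\in S}M_{ib}$.
3. If our last $W$ actions are $S$, the opponent plays $\mathrm{BR}(S)=\arg\max_iM_i(S)$, which is almost surely unique. Observation starts once the window is full.
4. We see only the opponent's actions. To *query* $S$ is to play it and record the response, so $Q$ queries take $WQ+1$ rounds.
5. Responses do not depend on the scale of $M$, so we measure an estimate by
$$\operatorname{err}(\hat M)=\inf_{\beta>0}\max_e|\beta\hat M_e-M_e|.$$

Unless stated otherwise, $W$ is fixed and $n\to\infty$. *With high probability* means with probability $1-o(1)$, and *negligible* means smaller than every power of $1/n$. We write $X\lesssim Y$ if $X\le(\log n)^{O(1)}Y$. Let $\varphi$ be the standard Gaussian density and let $L=\sqrt{2\log n}$.

### 2.2 Key Differences Between Windows

| Window | Optimal error | Rounds needed for it |
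|---|---|---|
| $1$ or $2$ | signs cannot be guessed | no number suffices |
| $3$ | $n^{-1/2+o(1)}$ | $n^{2+o(1)}$ |
| $4$ | $n^{-5/3+o(1)}$ | $n^{2+o(1)}$ |
| $5$ | $n^{-11/4+o(1)}$ | $n^{2+o(1)}$ |

## 3 OPPONENT REMEMBERS AT MOST TWO ROUNDS

### 3.1 Windows That Depend on an Entry

Let $U=\log\log n$. Fix an entry $e=(i,a)$, and let $M_{ia}=-M_{ai}$ vary over $[-U,U]$ with all other payoffs fixed. Let $N_e$ be the number of windows whose response changes. Note that $N_e$ is independent of $M_e$.

**Lemma 3.1.** *If $W\ge2$ then $\mathbb EN_e\le n^{\gamma+o(1)}$. If $W=1$ then $\mathbb EN_e=o(1)$.*

*Proof.* A response can change only if, for some value of $M_e$, row $i$ wins a window containing $a$, or row $a$ wins a window containing $i$. By symmetry we consider the first case.

Let $\nu_b$ be the multiplicity of $b$ in $S$. The rows outside $S\cup\{i\}$ have independent $N(0,\|\nu\|^2)$ scores. Their maximum exceeds $\|\nu\|(L-1)$ except with negligible probability. The score of row $i$ is at most $WU$ plus a centered Gaussian of variance at most $\|\nu\|^2-\nu_a^2$. So the probability that it can win is negligible if $S=(a,\dots,a)$, and otherwise is at most
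$$n^{-\|\nu\|^2/(\|\nu\|^2-\nu_a^2)+o(1)}.$$
This settles $W=1$. For $W\ge2$, the $O(n^{W-1})$ windows with distinct actions each contribute at most $n^{-W/(W-1)+o(1)}$. The remaining $O(n^{W-2})$ each contribute at most $n^{-1+o(1)}$. Both totals are at most $n^{\gamma+o(1)}$. □

### 3.2 Analysis for Short Windows

**Theorem 3.2.** *Let $W\le2$. For every learner, even one that sees the responses to all windows, and every entry $e$,*
$$\mathbb P(\operatorname{sign}\hat M_e=\operatorname{sign}M_e)\le\tfrac12+o(1),\qquad \mathbb E(\hat M_e-M_e)^2\ge1-o(1).$$

*Proof.* Since $\gamma=-1$ when $W=2$, Lemma 3.1 gives $N_e=0$ with high probability. Condition on such values of the other payoffs and on the learner's coins. Then $\hat M_e$ is constant for $M_e\in[-U,U]$. This interval is symmetric and carries $1-o(1)$ of both the mass and the variance of $M_e$, which gives both claims. □

This opponent can still be exploited. Querying all windows lets us predict its moves, and constant windows reveal a best response to each move. So we can beat it in every later round while remaining unable to tell which of two typical actions beats the other.

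## 4 OPPONENT REMEMBERS THREE OR MORE ROUNDS

### 4.1 Learning Without Fine Steering

Let $W\ge3$. We cannot steer a constant window to a prescribed boundary point. However, some of the $n^W$ windows lie very close to boundary points by accident. We use them in three steps:

1. Calibrate a *ruler*, made of entries whose size is typical of a winning row.
2. Measure the other entries against the ruler.
3. Use the current estimate to find closer ties, and repeat.

Fix $\varepsilon\in(0,1/5)$ such that $\gamma/\varepsilon$ is an integer, and put
$$\ell=\frac L{\sqrt W}+1,\quad h=\frac1{\log n},\quad \omega=\frac1{\log\log n},\quad \rho=\varphi(\ell),\quad s=e^{-L/\sqrt W}.$$
Note that $s$ is smaller than every power of $1/\log n$. The ruler is $\mathcal R=\{e:|M_e-\ell|\le h\}$. An entry is *eligible* if $-1\le M_e\le1.5L$.

A row with score about $W\ell$ is likely to win. An entry of value $x$ reaches that score together with $W-1$ partners of value about
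$$y(x)=\begin{cases}\ell&\text{if }|x-\ell|\le2.5h,\\[2pt] \ell-\dfrac{x-\ell}{W-1}&\text{otherwise.}\end{cases}$$
Define
$$m(x)=n\varphi(y(x)),\qquad D(x,\eta)=n\rho^Wm(x)^{W-1}\eta .$$
We have $n\rho^W=n^{-o(1)}$. For eligible values, $0<y(x)\le\sqrt WL/(W-1)+O(1)$, and so
$$m(x)\ge n^{1/4-o(1)},\qquad D(x,\eta)\ge n^{\gamma-o(1)}\eta.\tag{1}$$
Call $\eta$ *admissible* if $n^{-\gamma+\varepsilon}\le\eta\le h\omega$.

### 4.2 Near Ties

**Definition 4.1 (Ties).** A *frame* at $e=(i,a)$ is a row $j$ and a window $S=(b_0,\dots,b_{W-1})$, where $b_0=a$ and $i,j,b_0,\dots,b_{W-1}$ are distinct. It uses the $2W$ entries $\{i,j\}\times S$. Its *gap* is $g=M_i(S)-M_j(S)$, and its *coordinates* are
$$z_k=\frac{M_{ib_k}-y(M_e)}h\quad(1\le k<W),\qquad v_k=\frac{M_{jb_k}-\ell}h\quad(0\le k<W).$$

- It is a *$(w,\eta)$-candidate* if all coordinates lie in $[-w,w]$ and $|g|\le\eta$.
- It is an *$\eta$-tie of sign* $\sigma\in\{+,-\}$ if it is a $(1,\eta)$-candidate with $\sigma g>0$, $|v_1|\ge1-\omega$, and $|z_k-v_k|\le\omega$ for all $k\ge2$.
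- A tie is *clean* if all rows other than $i,j$ score below $W\ell-1$.

In a clean tie, $i$ and $j$ are the two best rows, so the response reveals the sign. Distinct clean ties of the same sign have distinct windows.

The restrictions on the coordinates adapt the familiar dithering trick from randomized rounding. They make the distribution of each coordinate almost affine in $M_e$, which is what will let us calibrate the ruler.

### 4.3 Analysis

Fix an admissible $\eta$ and a sign. Let $\mu_e$ be the expected number of $\eta$-ties of that sign at $e$, given $M_e$. The proofs for this section are in the Appendix.

**Lemma 4.2 (Existence of Ties).** *With high probability, the following hold at every eligible $e$, with $D=D(M_e,\eta)$:*

1. *There are $\lesssim D$ $(5,\eta)$-candidates.*
2. *There are $(1+o(1))\mu_e$ clean ties, and $\mu_e\gtrsim D$.*
3. *There are $\lesssim sD$ ties that are not clean.*

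Now fix one of the $2W-1$ coordinate positions. For $e\in\mathcal R$, let $A_{ef}$ count the ties at $e$ that use $f$ in that position. Put $A_{ef}=0$ for $e\notin\mathcal R$, and let $\bar A_{ef}=\mathbb E[A_{ef}\mid M_e,M_f]$. Both matrices are supported on $\mathcal R\times\mathcal R$.

**Lemma 4.3 (Ties Are Well Spread).** *With high probability, $\|A-\bar A\|\lesssim n^{-\varepsilon/4}D(\ell,\eta)$ in spectral norm, and the column sums of $A$ are $\lesssim D(\ell,\eta)$.*

### 4.4 Matrix Recovery

Call a skew-symmetric matrix *consistent* if each observed response is its unique best response to the queried window. Say that query probabilities *cover scale $\eta$* if, for every eligible $e$, the window of every clean $\eta$-tie at $e$ has probability at least $\min\{1,n^\varepsilon/D(M_e,\eta)\}$.

**Theorem 4.4 (Matrix Recovery from Ties).** *Let $n^{-\gamma+\varepsilon}\le\eta\le n^{-\varepsilon}$. The following holds uniformly for all $M$ outside an event of probability $o(1)$. If windows are queried independently, with any probabilities that cover scale $\eta$, then with high probability every consistent $M'$ satisfies*
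$$\operatorname{err}(M')\le n^{\varepsilon/3}\eta.$$

### 4.5 Complete Algorithm and Complexity

Querying every window covers every scale. To use fewer queries, we need a rough idea of where the large entries are. For each $a$, query $n$ independent uniform windows of distinct actions beginning with $a$. In each row $i$, rank the columns $a\ne i$ by how often $i$ won these queries. Let $\Lambda_{ik}$ consist of the top $\min\{2^k,n-1\}$ columns, for $0\le k\le\lceil\log_2n\rceil$.

**Lemma 4.5 (Ranking).** *With high probability, for every $i$ and every $y\in[\ell,y(-1)]$, the set $\{b:M_{ib}\ge y-h\}$ lies in some $\Lambda_{ik}$ with $2^k\le n^{1+o(1)}\varphi(y)$.*

The algorithm (RefineByTies, Section 6.1) starts from these rankings, and then alternates queries with linear programming.

**Theorem 4.6 (Complete Learning Algorithm).** *For every fixed $W\ge3$ and $c>0$, there is a polynomial-time learner that plays at most $n^{2+c}$ rounds and, with high probability, outputs $\hat M$ with $\operatorname{err}(\hat M)\le n^{-\gamma+c}$.*

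### 4.6 Matching Lower Bounds

**Theorem 4.7 (Optimality).** *Fix $W\ge3$ and $c>0$.*

1. *For every learner, however many rounds it plays, with high probability*
$$\max_{\beta>0}\#\{e:|\beta\hat M_e-M_e|\le n^{-\gamma-c}\}=o(n^2).$$
2. *A learner that plays at most $T$ rounds and achieves $\operatorname{err}(\hat M)\le n^{-c}$ with probability at least $1/2$ has $T\ge(c/2-o(1))n^2$.*

## 5 DISCUSSION

A short memory limits the precision of each belief, but a large action set supplies many beliefs. For Gaussian games the second effect dominates exactly when $\gamma>0$, that is, when $W>(3+\sqrt5)/2$.

### 5.1 Extensions to Other Payoff Distributions

The threshold depends on the tails of the payoffs, because we observe an ordinary entry by pairing it with exceptional entries of the same row. Uniform payoffs have no such entries.

**Proposition 5.1.** *Suppose the entries above the diagonal are independent and uniform on $[-1,1]$, and $W\le(1-c)\log n/\log\log n$ for a fixed $c>0$. Then no learner guesses the sign of a given entry with probability above $1/2+o(1)$.*

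*Proof.* Fix $e=(i,a)$ and $d\in(0,1)$. For each window $S$, the rows outside $S\cup\{i,a\}$ independently score at least $W-d$ with probability at least $(d/(2W))^W\ge n^{-1+c/2}$. By a union bound, with high probability every window has such a row. If $|M_e|<1-d$, every score involving $M_e$ is below $W-d$. So no response depends on $M_e$ in this range. Now let $d\to0$. □

### 5.2 Limitations and Potential Improvements

1. Our guarantees concern random games. Example 1.1 shows that a constant window cannot give vanishing error in every game.
2. The results are asymptotic, and the $o(1)$ terms decay slowly. We have not determined the subpolynomial factors.
3. We have not located the threshold for other distributions, or shown that Proposition 5.1 is sharp.

## 6 APPENDIX

### 6.1 Algorithm from Section 4.5

**Algorithm 1** RefineByTies($\varepsilon$)

1. Compute the sets $\Lambda_{ik}$. Put $\eta_r=n^{-r\varepsilon}$.
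2. For $r=1,\dots,\gamma/\varepsilon-1$:
   - If $r=1$, give each window $S=(b_0,\dots,b_{W-1})$ the weight
   $$w(S)=n^{2-W}+\sum_{i,k}2^{-k(W-1)}\mathbf 1\{b_1,\dots,b_{W-1}\in\Lambda_{ik}\}.$$
   - If $r>1$, let $\mathcal L_e$ be the set of windows of $(3,n^{\varepsilon/2}\eta_{r-1})$-candidates at $e$, computed with $\hat M$ in place of $M$. Put $w(S)=\sum_{e:\,S\in\mathcal L_e}1/|\mathcal L_e|$.
   - Query each $S$ independently with probability $\min\{1,n^{3\varepsilon}w(S)\}$.
   - By linear programming, find a skew-symmetric $\hat M$ with $\hat M_{\mathrm{BR}(S)}(S)\ge\hat M_k(S)+1$ for all queried $S$ and all $k\ne\mathrm{BR}(S)$.
   - Rescale $\hat M$ so that its off-diagonal entries have mean square $1$.
3. Return $\hat M$.

The linear program is almost surely feasible, since a large multiple of $M$ satisfies it.

### 6.2 Probabilistic Tools

Let $q=2\lceil\log^2n\rceil$. A random variable exceeds twice its $L^q$ norm with negligible probability. The maximum of polynomially many variables has $L^q$ norm at most a constant times the largest of their norms.

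**Moment bound.** Let $Z$ be a sum of indicators, each depending on $O(1)$ variables. Suppose that the conditional expectation of $Z$ is at most $B$ whenever the variables of fewer than $q$ indicators are exposed. Then $\|Z\|_{L^q}\le B$. Indeed, expanding $Z^{r-1}$ gives $\mathbb EZ^r\le B\,\mathbb EZ^{r-1}$ for $r\le q$. Our use of such conditional counts is in the spirit of [8].

**Matrix Efron–Stein** [10, Theorem 4.2]. Let $X$ be a square-integrable Hermitian matrix function of independent variables. Let $X^{(\tau)}$ result from resampling variable $\tau$, and let $V=\frac12\sum_\tau\mathbb E'(X-X^{(\tau)})^2$, where $\mathbb E'$ averages over the resampling. For even $q$, in Schatten norms,
$$\big(\mathbb E\|X-\mathbb EX\|_{S_q}^q\big)^{1/q}\le\sqrt{2(q-1)}\,\big(\mathbb E\|V\|_{S_{q/2}}^{q/2}\big)^{1/q}.$$
Suppose $X$ has polynomial dimension and row $k$ of $X-X^{(\tau)}$ has absolute sum at most $Y_{k\tau}$. Bounding the spectral norm of $\sum_\tau(X-X^{(\tau)})^2$ by its largest absolute row sum, and using Jensen's inequality, gives
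$$\mathbb E\|X-\mathbb EX\|^q\le (O(q))^{q/2}\;\mathbb E\Big(\max_{k,\tau}Y_{k\tau}\cdot\max_k\sum_\tau Y_{k\tau}\Big)^{q/2}.\tag{2}$$

**Matrix Bernstein** [13, Theorem 1.6]. Let $Z_k$ be independent centered $d\times d$ matrices of norm at most $1$. If $\sum\mathbb EZ_kZ_k^T$ and $\sum\mathbb EZ_k^TZ_k$ have norm at most $v$, then
$$\mathbb P\Big(\big\|\textstyle\sum Z_k\big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2/2}{v+x/3}\Big).$$

**Regularity.** For $e\in\mathcal R$, put $u_e=(M_e-\ell)/h$. Gaussian tails, Chernoff bounds and union bounds give the following with high probability. For (R3) and (R4), it suffices to check a grid of mesh $1/L$.

- **(R1)** All entries satisfy $|M_e|\le1.5L$, and their mean square is $1+O(n^{-1/2})$.
- **(R2)** Every window of distinct actions has top score at least $\sqrt W(L-1)$.
- **(R3)** For all $x\ge0$, each row has $\lesssim1+ne^{-x^2/2}$ entries of value at least $x$.
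- **(R4)** For every interval $J\subseteq[-1,1]$, each row and each column has $(|J|+O(1/L))h\rho n$ ruler entries with $u_e\in J$.
- **(R5)** Every action lies in a triangle of the graph $\{\{i,a\}:|M_{ia}|\le1\}$.

### 6.3 Proofs from Section 4

#### 6.3.1 Proof of Lemma 4.2

*Proof.* Condition on an eligible value $M_e=x$, where $e=(i,a)$. Write $m=m(x)$ and $\Delta=Dn^{-\varepsilon/2}$. By (1), $\Delta\ge1$. Apart from (R1), all failure probabilities below are negligible uniformly in $x$, so we may take a union bound over $e$.

**Step 1: the mean.** Put $u=(x+(W-1)y(x)-W\ell)/h$. Then $|u|\le2.5$, and $u=u_e$ on the ruler. We have $g/h=u+\sum z_k-\sum v_k$, that is,
$$v_0=u+z_1-\xi,\qquad \xi=v_1+\sum_{k\ge2}(v_k-z_k)+g/h.\tag{3}$$
In a tie, $\xi=\pm1+O(\omega)$ according to the sign of $v_1$.

Use $g/h$ as a variable in place of $v_0$. For each sign of $v_1$, the variables other than $z_1$ range over a set of volume
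$$\Gamma=\omega(4\omega-\omega^2)^{W-2}\eta/h .$$
Given these variables, $z_1$ ranges over an interval of length $(2-|u-\xi|)_+$. So the coordinates of a tie fill a region of volume $\Theta(\Gamma)$, and of volume $(2+O(\omega))\Gamma$ if $|u|\le1$.

The coordinates of a frame are independent. On this region their joint density is $(1+O(1/L))(h\varphi(y(x)))^{W-1}(h\rho)^W$. There are $(1-O(1/n))n^W$ frames at $e$. Hence $D\lesssim\mu_e\lesssim D$, and on the ruler
$$\mu_e=(1+o(1))D_*,\qquad D_*=2\Gamma n^W(h\rho)^{2W-1}.\tag{4}$$

**Step 2: conditional counts.** In this proof, a candidate means a $(5,\eta)$-candidate. Expose $(\log n)^{O(1)}$ further entries, with arbitrary values. Call an action *old* if it is $i$, $a$, or an index of an exposed entry, and *new* otherwise. The expected number of candidates in which exactly $k$ of $b_1,\dots,b_{W-1}$ are old is:

- $\lesssim n\rho^Wm^{W-1-k}\eta=Dm^{-k}$, if $j$ is new;
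- $\lesssim(m\rho)^{W-1-k}\eta=Dm^{-k}\rho^{W-1-k}n^{o(1)}$, if $j$ is old and $k\le W-2$;
- $\lesssim1$, if $j$ is old and $k=W-1$.

The factor $\eta$ appears because, given the rest of the frame, one unexposed entry of row $j$ is confined to an interval of length $2\eta$. We have $m\ge n^{1/4-o(1)}$ and $\rho^{W-1}\le n^{-2/3}$. So the total is $\lesssim D$, and the candidates with an old action among $j,b_1,\dots,b_{W-1}$ contribute $\lesssim\Delta$. The moment bound now proves part 1.

**Step 3: concentration.** For an unordered pair $\tau\ne\{i,a\}$, let $M^{(\tau)}$ take its payoff at $\tau$ from an independent copy of $M$. Let $Y_{e\tau}$ be the number of candidates at $e$ using $\tau$ in $M$, plus the corresponding number in $M^{(\tau)}$.

Step 2 applies unchanged when one entry is read from the copy. For a fixed $\tau$ we may also declare both its actions old. Every frame uses only $2W$ pairs, so the moment bound gives
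$$\|Y_{e\tau}\|_{L^q}\lesssim\Delta,\qquad\Big\|\sum_\tau Y_{e\tau}\Big\|_{L^q}\lesssim D.\tag{5}$$
Apply (2) in dimension one, followed by Cauchy–Schwarz. The number of ties differs from $\mu_e$ by $\lesssim\sqrt{D\Delta}=Dn^{-\varepsilon/4}$.

**Step 4: other rows.** Call a tie together with a row $k\notin\{i,j\}$ a *witness* if $M_k(S)\ge W\ell-1$ and $M_{ka}\le1.5L$. Under (R1), every unclean tie has a witness. Expose entries as in Step 2, and fix a frame.

A new row $k\notin S\cup\{j\}$ has an $N(0,W)$ score, independent of the frame and the exposed entries. It reaches $W\ell-1\ge\sqrt WL+2$ with probability at most $s/n$.

There are $\lesssim1$ remaining rows $k$. If $j,b_1,\dots,b_{W-1}$ are all new, then $M_k(S)-M_{ka}$ is a centered Gaussian of variance at most $W-1$, independent of the frame and the exposed entries. In a witness it must exceed $0.2L$, which has probability $n^{-\Omega(1)}\le s$. All other frames contribute $\lesssim\Delta$ witnesses in expectation, by Step 2.

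So the conditional expected number of witnesses is $\lesssim sD+\Delta\lesssim sD$. The moment bound proves part 3, and part 2 follows from Steps 1 and 3. □

#### 6.3.2 Proof of Lemma 4.3

*Proof.* Write $D=D(\ell,\eta)$. All entries of a tie at a ruler entry lie in the ruler. If such a tie uses $f$ in the fixed position, reordering its rows and columns turns it into a $(1,\eta)$-candidate at $f$. This map is injective, so Lemma 4.2 bounds the column sums.

For the spectral bound we use a standard decoupling device. Independently mark each unordered pair *frozen* or *free* with a fair coin, and call the marking $\chi$. Let $A^\chi_{ef}$ count those ties from $A_{ef}$ in which $e,f$ are frozen and the other $2W-2$ entries are free. Each frame has this pattern with probability $4^{-W}$, so
$$A-\bar A=4^W\,\mathbb E_\chi\big[A^\chi-\mathbb E(A^\chi\mid\chi,\text{frozen payoffs})\big].\tag{6}$$

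Condition on $\chi$ and the frozen payoffs, and apply (2) in the free payoffs to
$$X=\begin{pmatrix}0&A^\chi\\(A^\chi)^T&0\end{pmatrix}.$$
Only rows indexed by frozen ruler entries can be nonzero. Resampling a free pair $\tau$ affects only ties that use $\tau$. So a row of $X-X^{(\tau)}$ indexed by $f$ has absolute sum at most $Y_{f\tau}$. In the lower block this follows from the reordering above.

Now average over the conditioning, and use (5) and Cauchy–Schwarz. The spectral norm of the bracket in (6) has $L^q$ norm $\lesssim Dn^{-\varepsilon/4}$. By Jensen's inequality, so does $\|A-\bar A\|$. □

#### 6.3.3 Proof of Theorem 4.4

*Proof.* Fix $M$ satisfying (R1)–(R5), and satisfying Lemmas 4.2 and 4.3 for all signs and positions. Put $D=D(\ell,\eta)$ and $p=8/\varepsilon$.

For a function $E$ on $\mathcal R$, let $\|E\|_p$ be its norm under the uniform probability measure. Let $r_i$, $c_a$ and $\bar E$ be its averages over row $i$, over column $a$ and over all of $\mathcal R$. We also regard $r$ and $u$ as functions on $\mathcal R$.

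**Step 1: computing $\bar A$.** Let $|u|\le1$. Consider the region of tie coordinates from Section 6.3.1, and set the coordinate in the fixed position to $w$. Let $2\Gamma\psi(u,w)$ be the volume of this slice. Then:

- For $z_1$, (3) requires $|u+w-\xi|\le1$. Outside $O(1)$ intervals of length $O(\omega)$, this always holds for one sign of $v_1$ and always fails for the other. So $\psi=1/2$ there.
- For $v_0$, the same argument applies to $|w-u+\xi|\le1$.
- For $z_k$ and $v_k$ with $k\ge2$, we have $\psi=1/2+O(\omega)$ whenever $|w|\le1-\omega$.
- For $v_1$, we have $\psi=(1\pm u+O(\omega))/(2\omega)$ when $\pm w\in[1-\omega,1]$, and $\psi=0$ otherwise.

In the first three cases, $\psi=O(1)$ everywhere. Counting frames gives
$$\frac{\bar A_{ef}}{D_*}=(1+O(1/L))\frac{\psi(u_e,u_f)}{h\rho n^t}.$$
For the positions $z_k$ and $v_0$, we have $t=1$, and $f$ ranges over the other ruler entries in the row or column of $e$, respectively. For the remaining positions, $t=2$, and $f$ ranges over the ruler entries sharing no action with $e$. All other values of $\bar A_{ef}$ are zero.

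By (R4), the row sums of $\bar A/D_*$ are $O(1)$. Moreover, $(\bar AE)_e/D_*$ at $e=(i,a)$ is approximately:

| Position | $z_k$ | $v_0$ | $v_1$ | $v_k$, $k\ge2$ |
|---|---|---|---|---|
| Value | $r_i$ | $c_a$ | $(1+u_e)\beta_++(1-u_e)\beta_-$ | $\bar E$ |

Here
$$\beta_\pm=\frac1{2\omega h\rho n^2}\sum_{f:\ \pm u_f\ge1-\omega}E_f=O(\omega^{-1/2})\|E\|_2 .$$
By Cauchy–Schwarz and (R4), each approximation error is $O(\sqrt\omega)$ times the root mean square of $E$ over the relevant row, column or whole ruler. By Jensen's inequality, these errors have $p$-norm $o(1)\|E\|_p$.

**Step 2: passing to queried ties.** Fix a sign $\sigma$, and let $\pi=\min\{1,n^\varepsilon/D\}$, so that $\pi D\ge n^{\varepsilon-o(1)}$. Clean ties of sign $\sigma$ have distinct windows. By discarding some queries at random, we may therefore retain each such tie on the ruler independently with probability exactly $\pi$. By (4) and Chernoff's bound, every ruler entry retains $(1+o(1))\pi D_*$ ties.

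Let $A^{\rm cl}$ and $A^{\rm ret}$ be the versions of $A$ that count clean and retained ties.

- Matrix Bernstein applies with $v\lesssim\pi D$, and gives $\|A^{\rm ret}-\pi A^{\rm cl}\|\lesssim\sqrt{\pi D}$.
- The nonnegative matrix $A-A^{\rm cl}$ has row sums $\lesssim sD$ and column sums $\lesssim D$, so its norm is $\lesssim\sqrt sD$.

Together with Lemma 4.3, these show that $(A^{\rm ret}/\pi-\bar A)/D_*$ has spectral norm $\lesssim\sqrt s$. Its absolute row sums are $O(1)$. The Riesz–Thorin inequality $\|B\|_{p\to p}\le\|B\|_{2\to2}^{2/p}\|B\|_{\infty\to\infty}^{1-2/p}$ shows that its $p\to p$ norm is $o(1)$.

For $e=(i,a)\in\mathcal R$, define
$$(T^\sigma E)_e=\frac1{\pi D_*}\sum_{\text{retained }(j,S)\text{ at }e}\big(E_i(S)-E_j(S)\big).$$
Adding the contributions of $e$ and of all positions, we obtain, simultaneously for all $E$,
$$\|T^\sigma E-KE\|_p\le o(1)\|E\|_p,\tag{7}$$
where
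$$(KE)_e=E_e+(W-1)r_i-c_a-\beta_0-\beta_1u_e,$$
with $\beta_0=(W-2)\bar E+\beta_++\beta_-$ and $\beta_1=\beta_+-\beta_-$.

**Step 3: calibrating the ruler.** Let $M'$ be consistent. Choose $\alpha,d_1,\dots,d_n$ by least squares on $\mathcal R$, and define on all entries
$$E_{ia}=M'_{ia}-\alpha M_{ia}-d_a .$$
On the ruler, $E$ is orthogonal to $M$ and to every column indicator. Hence $c_a=0$, $\bar E=0$ and $\langle E,u\rangle=0$.

The constants $d_a$ cancel in gaps. So for every queried clean tie of sign $\sigma$, consistency gives
$$\sigma\big(E_i(S)-E_j(S)\big)\ge-|\alpha|\eta.\tag{8}$$
Thus $T^+E\ge-2|\alpha|\eta$ and $T^-E\le2|\alpha|\eta$ pointwise. By (7), $\|KE\|_p\le\zeta$, where $\zeta=2|\alpha|\eta+o(1)\|E\|_p$. Enlarging the $o(1)$ term, we may also assume $|\beta_1|/L\le\zeta$.

By (R4), $u$ has average $O(1/L)$ on every row, and $\langle u,u\rangle=1/3+o(1)$. We bound the terms of $KE$ in turn:

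1. Averaging $KE$ over each row gives $\|Wr-\beta_0\|_p=O(\zeta)$.
2. Since $r$ has mean zero, $|\beta_0|=O(\zeta)$, and hence $\|r\|_p=O(\zeta)$.
3. Taking the inner product of $KE$ with $u$ gives $|\beta_1|=O(\zeta)$.

It follows that $\|E\|_p=O(\zeta)$. Absorbing the $o(1)$ term gives $\|E\|_p=O(|\alpha|\eta)$. Since $|\mathcal R|\le n^2$,
$$\max_{e\in\mathcal R}|E_e|=O(n^{\varepsilon/4}|\alpha|\eta).$$

**Step 4: eligible entries.** By Lemma 4.2 and the covering assumption, with high probability every eligible $e$ has a queried clean tie of each sign. Then (8) gives
$$|E_e|\le|\alpha|\eta+(2W-1)\max_f|E_f|,$$
where $f$ ranges over the other entries of these two ties.

If $|M_e-\ell|\le2.5h$, every such $f$ lies in the ruler. Otherwise every such $f$ is eligible and
$$|M_f-\ell|\le\tfrac12|M_e-\ell|+h\le0.9\,|M_e-\ell|.$$
The recursion therefore reaches the ruler in $O(\log(L/h))=O(\log\log n)$ steps. So $|E_e|\le B$ on all eligible entries, for some $B\lesssim n^{\varepsilon/4}|\alpha|\eta$.

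**Step 5: skew-symmetry.** If $|M_{ia}|\le1$, then both $(i,a)$ and $(a,i)$ are eligible, and $|d_i+d_a|=|E_{ia}+E_{ai}|\le2B$. Using a triangle from (R5), we get $|d_a|\le3B$ for every $a$. By (R1), every pair has an eligible orientation, so
$$\max_e|M'_e-\alpha M_e|\le4B\le n^{\varepsilon/3}|\alpha|\eta .$$

It remains to show that $\alpha>0$. Take the window $S$ of a queried clean tie. Since $\sum_{k\in S}M_k(S)=0$, some row trails the winner by at least $W\ell-1$. Under $M'$, this difference is multiplied by $\alpha$, up to an additive $o(1)|\alpha|$. It must remain strictly positive, so $\alpha>0$. Dividing by $\alpha$ proves the theorem. □

#### 6.3.4 Proof of Lemma 4.5

*Proof.* Among windows of distinct actions beginning with $a$, let $P_{ia}$ be the fraction won by $i$. Write $x=M_{ia}$ and
$$\theta(x)=\frac{(\sqrt W-x/L)^2}{W-1}.$$
If $x$ is eligible, Lemma 4.2 with $\eta=h\omega$ and sign $+$ gives
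$$P_{ia}\ge\varphi(y(x))^{W-1}n^{-o(1)}=n^{-\theta(x)-o(1)}.$$

For an upper bound, let $(i,a)$ be any entry. Suppose $i$ wins $(a,b_1,\dots,b_{W-1})$, and put $k_t=\lfloor\max\{M_{ib_t},0\}\rfloor$. By (R1) and (R2),
$$\sum_tk_t\ge H:=\sqrt W(L-1)-x-W>0.$$
There are $\lesssim1$ possible vectors $(k_t)$. By (R3) and Cauchy–Schwarz, each accounts for a fraction
$$\lesssim\prod_t\big(n^{-1}+e^{-k_t^2/2}\big)\lesssim n^{-1}+e^{-H^2/(2(W-1))}$$
of the windows. Thus $P_{ia}\le n^{-\min\{1,\theta(x)\}+o(1)}$.

By Chernoff's bound, every win count is at most $n^{\max\{0,1-\theta(x)\}+o(1)}$. If $x\ge\ell-h$, then $\theta(x)\le1-1/W+o(1)$, and the count is at least $n^{1-\theta(x)-o(1)}$.

For $x\le1.5L$, the function $\theta$ decreases in $x/L$ with slope bounded away from zero. So any column ranked above a column of value at least $y-h$ has value at least $y-o(L)$. By (R3), there are at most $n^{1+o(1)}\varphi(y)$ such columns. □

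#### 6.3.5 Proof of Theorem 4.6

*Proof.* Choose $\varepsilon\le c/4$. We show by induction that, with high probability, phase $r$ covers scale $\eta_r$. Theorem 4.4, applied conditionally on $M$ and the earlier queries, then gives error at most $n^{\varepsilon/3}\eta_r$ after phase $r$. The number of phases is constant.

**Phase 1.** Consider a tie at an eligible entry of value $x$.

- If $y(x)\ge\ell$, Lemma 4.5 gives $w(S)\ge m(x)^{1-W}n^{-o(1)}$.
- If $y(x)<\ell$, then $m(x)^{W-1}\ge(n\rho)^{W-1}\ge n^{W-2}$, and the term $n^{2-W}$ gives the same bound.

This suffices, because $n^\varepsilon/D(x,\eta_1)=n^{2\varepsilon+o(1)}m(x)^{1-W}$.

**Phase $r>1$.** Put $\eta^+=n^{\varepsilon/2}\eta_{r-1}$. By induction, $\max_e|\beta\hat M_e-M_e|=o(\eta^+)$ for some $\beta>0$. The normalization and (R1) give $\beta=1+O(n^{-\varepsilon/2})$, so $\max_e|\hat M_e-M_e|=o(h)$. The jumps of $y$ have size at most $1.25h$, and hence
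$$|y(\hat M_e)-y(M_e)|\le1.25h+o(h).$$
Consequently, at every eligible $e$:

- Each $\eta_r$-tie for $M$ is a $(3,\eta^+)$-candidate for $\hat M$.
- Each $(3,\eta^+)$-candidate for $\hat M$ is a $(5,2\eta^+)$-candidate for $M$.

Since $2\eta^+$ is admissible, Lemma 4.2 gives $|\mathcal L_e|\lesssim n^{3\varepsilon/2}D(M_e,\eta_r)$. So $n^{3\varepsilon}/|\mathcal L_e|\ge n^\varepsilon/D(M_e,\eta_r)$, as required.

**Complexity.** The last scale is $n^{-\gamma+\varepsilon}$, so the final error is at most $n^{-\gamma+4\varepsilon/3}$. Ranking takes $n^2$ queries, and $\sum_Sw(S)\lesssim n^2$ in every phase. By Markov's inequality, the algorithm uses at most $n^{2+4\varepsilon}$ rounds with high probability, and we stop it if it reaches this budget. For fixed $W$, listing the frames and solving the linear programs take polynomial time. □

#### 6.3.6 Proof of Theorem 4.7

*Proof.* We condition on the learner's coins throughout.

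**Part 1.** Put $\delta=n^{-\gamma-c}$. Fix entries $e,f$ on different unordered pairs, and condition on all payoffs except $M_e$. With probability $1-o(1)$, we have $|M_f|\ge1/U$ and, by Lemma 3.1, $N_e\le n^{\gamma+c/2}$.

In each window at most two scores depend on $M_e$, and both are affine in it. So each response changes at most twice as $M_e$ crosses $[-U,U]$. Apart from finitely many values of $M_e$, the learner therefore has at most $2N_e+1$ possible outputs on this interval.

If one scale $\beta$ makes an output $\delta$-accurate at both $e$ and $f$, and $|M_e|\le U$, then
$$M_e=M_f\hat M_e/\hat M_f+O(U^2\delta).$$
So the probability that such a scale exists is at most
$$o(1)+O\big(U^2\delta\,n^{\gamma+c/2}\big)=o(1).$$
Let $F$ be the largest fraction of entries that any one scale makes $\delta$-accurate. Averaging over $e$ and $f$ gives $\mathbb EF^2=o(1)$, which proves the claim.

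**Part 2.** In $T$ rounds there are at most $n^T$ transcripts, and hence at most $n^T$ outputs. Fix one and discretize its scale. The matrices that satisfy (R1) and for which this output has error at most $n^{-c}$ are covered by $n^{O(1)}$ cubes of side $O(n^{-c})$. Each cube has Gaussian measure at most $(O(n^{-c}))^{n(n-1)/2}$. So the success probability is at most
$$o(1)+n^{T+O(1)}\big(O(n^{-c})\big)^{n(n-1)/2}.$$
This reaches $1/2$ only if $T\ge(c/2-o(1))n^2$. □
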